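\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\TP}{\mathrm{TP}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Neural Network Operators and Alternating Sign Matrices]{Variation Diminishing by Half Hyperbolic Tangent Neural Network Operators of Convolution Type and the Enumeration of Alternating Sign Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We ask up to how many sign changes the convolution operators activated by the $q$-deformed and $\beta$-parametrized half hyperbolic tangent are variation diminishing. For $q=1$ and every $k\ge3$, we prove that their kernel is totally positive of order $k$ if and only if $2-2\cosh\beta\ge z_k$. Here $z_k$ is the largest real zero of the polynomial that counts $k\times k$ alternating sign matrices by their negative entries. This determines the order of total positivity of $1/(x^2+2cxy+y^2)$ for every $c>1$. We also show that $z_k\sim-\pi^2/k^2$ and find the second term. For $|\ln q|=\kappa\beta$ with fixed $\kappa\neq\frac12$ and small $\beta$, the order is decided by a Hankel matrix at the origin, and it is asymptotic to $\pi/\max(\beta,2|\ln q|)$ as $\beta\to0$.
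\end{abstract}
\maketitle

\section{Introduction and Motivation}
A neural network operator of convolution type replaces a signal by a continuous superposition of sigmoidal responses. Such a smoothing should be accurate, and it should not create oscillations that the signal does not have. Building on the work of Anastassiou \cite{Ana}, Arif and Yurdakadim \cite{AY} studied
\begin{equation}\label{B}
\B_n(f)(x)=\int_{-\infty}^{\infty}f\Big(\frac vn\Big)\Psi(nx-v)\,dv,\qquad f\in C_B(\R),
\end{equation}
where $C_B(\R)$ consists of the real bounded continuous functions and, for $q,\beta>0$,
\[
\nu_q(x)=\frac{1-qe^{-\beta x}}{1+qe^{-\beta x}},\quad
G_{q,\beta}(x)=\frac{\nu_q(x+1)-\nu_q(x-1)}4,\quad
\Psi=\frac{G_{q,\beta}+G_{1/q,\beta}}2 .
\]
They obtained rates of convergence and proved that $\B_n$ never increases the modulus of continuity. We ask the corresponding question for the number $S(f)$ of sign changes: \emph{for which $k$ does $S(f)<k$ imply $S(\B_nf)\le S(f)$?}

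This is a question about total positivity of order $k$, written $\TP_k$ \cite{Kar}. The Fourier transform of $\Psi$ has real zeros, so Schoenberg's theorem \cite{Sch} shows that the property fails for some $k$. It does not say for which $k$.

The answer is combinatorial. An alternating sign matrix is a square matrix with entries $0,\pm1$ in which the nonzero entries of each row and each column alternate in sign and sum to $1$. Following Mills, Robbins and Rumsey \cite{MRR}, let $A_k(z)$ be the sum of $z^{\#\{\text{entries }-1\}}$ over all such $k\times k$ matrices. Thus
\begin{equation}\label{small}
A_3=z+6,\quad A_4=2(z+2)(z+6),\quad A_5=(z+2)(z^3+12z^2+70z+60).
\end{equation}
Our main result, Theorem \ref{main}, says that for $q=1$ and $k\ge3$
\[
\Psi\text{ is }\TP_k\quad\Longleftrightarrow\quad 2-2\cosh\beta\ \ge\ \text{the largest real zero of }A_k .
\]
The thresholds for $k=3,4,5$ are $\beta=2.063\ldots$, $1.316\ldots$, $0.971\ldots$. In particular, the order is exactly $3$ for the activation $\tanh x$ and exactly $4$ for $\tanh(x/2)$.

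The closest earlier work is that of Simon \cite{Sim1}, continued in \cite{Sim2}, on the kernel $1/(x^2+2cxy+y^2)$ on $(0,\infty)^2$ with $-1<c\le1$. In exponential coordinates, our kernel with $q=1$ is the complementary case $c=\cosh\beta>1$. The link with alternating sign matrices comes from the Izergin--Korepin determinant \cite{ICK}, \cite{Kup}. Its use in total positivity, together with Karlin's derivative criterion, is due to Simon. In his range the derivative determinants are always positive on the diagonal $x=y$, and the obstruction appears as $x/y\to\infty$. For $c>1$ the situation is reversed, and the sum over matrices has terms of both signs. What we prove is that positivity is lost on the diagonal before it is lost anywhere else. To our knowledge the exact order for $c>1$ has not been determined before. Shape properties of neural network operators of sampling type, with other kernels, are studied in \cite{AR}.

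Section 2 reduces the question to double zeros of Hankel determinants. Section 3 settles the case $q=1$ and gives the asymptotics of the thresholds. Section 4 treats $|\ln q|=\kappa\beta$ for fixed $\kappa\ne\frac12$ and small $\beta$.

\section{Preliminaries}
A function $\psi$ is $\TP_k$ if $\det[\psi(x_j-y_l)]_{j,l=1}^m\ge0$ whenever $m\le k$, $x_1<\dots<x_m$ and $y_1<\dots<y_m$. It is strictly $\TP_k$ if these determinants are positive. We write $\ord\psi$ for the largest $k$ such that $\psi$ is $\TP_k$. The following fact is classical.

\begin{proposition}\label{vd}
Fix $n$ and $k$. Then $\Psi$ is $\TP_k$ if and only if $S(\B_nf)\le S(f)$ for all $f\in C_B(\R)$ with $S(f)<k$.
\end{proposition}
\begin{proof}
The direct implication is \cite[Ch.~5, Theorem 3.1]{Kar}. For the converse, let $m\le k$. Approximating point masses, we see that every combination of the independent functions $\Psi(\cdot-y_1),\dots,\Psi(\cdot-y_m)$ has fewer than $m$ sign changes. The collocation determinants of such a system never take opposite signs \cite{JK}. Their common sign is locally constant in $(y_l)$, hence constant. It is positive, as one sees by taking $x_l=y_l$ far apart.
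\end{proof}

Put $\Psi(x)=\beta\psi(\beta x)$, so that $\ord\Psi=\ord\psi$. Let $a=|\ln q|$ and $\sinc x=(\sin x)/x$. Since $\nu_q(x)=\tanh\frac{\beta x-\ln q}2$, the function $\psi$ is the convolution of the logistic density $\ell(x)=\frac14\sech^2\frac x2$, the uniform density on $[-\beta,\beta]$, and $\frac12(\delta_a+\delta_{-a})$. Therefore
\begin{equation}\label{fourier}
\psi(x)=\int_\R e^{ixt}g(t)w(t)\,dt,\qquad g(t)=\cos(at)\sinc(\beta t),\quad w(t)=\frac{t}{2\sinh\pi t}.
\end{equation}
We allow $a=\beta=0$, where $\psi=\ell$. Define $\tau_0=1$ and the real even functions
\[
\tau_m(x)=\det\big[(-1)^l\psi^{(j+l)}(x)\big]_{j,l=0}^{m-1}
=\det\Big[\int_\R t^{j+l}e^{ixt}gw\,dt\Big]_{j,l=0}^{m-1}.
\]
Jacobi's determinant identity gives
\begin{equation}\label{toda}
\tau_{m+1}\tau_{m-1}=(\tau_m')^2-\tau_m\tau_m''.
\end{equation}
Karlin's criterion \cite[Ch.~2, Theorem 2.6]{Kar} says that $\psi$ is strictly $\TP_k$ if $\tau_1,\dots,\tau_k$ are positive on $\R$.

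For a smooth real even function $f$, let $H_k[f]=[(-1)^lf^{(j+l)}(0)]_{j,l=0}^{k-1}$. Then $H_k=H_k[\psi]$ is the matrix of the Hermitian form
\[
p\longmapsto\int_\R|p|^2gw\,dt,\qquad \deg p<k,
\]
in the basis $(it)^j$, and $\det H_k=\tau_k(0)$. We write $\succ0$ and $\succeq0$ for positive definite and positive semidefinite. If $\psi$ is $\TP_k$, the symmetric $k\times k$ matrices $[\psi(x_j-x_l)]$ have nonnegative principal minors. By Schur's product theorem their entrywise powers are positive semidefinite. Passing to divided differences at $0$, we get
\begin{equation}\label{nec}
\psi\text{ is }\TP_k\quad\Longrightarrow\quad H_k[\psi^j]\succeq0\quad(j=1,2,\dots).
\end{equation}

Let us record the logistic case. Since $(\ln\ell)''=-2\ell$, identity \eqref{toda} shows that $\tau_m$ is then a positive multiple of $\ell^{m(m+1)/2}$. The Jacobi matrix of the functional $p\mapsto\int pe^{iut}w\,dt$ has diagonal entries $-i(\ln(\tau_{m+1}/\tau_m))'(u)$ and squared off-diagonal entries $(\tau_{m+1}\tau_{m-1}/\tau_m^2)(u)$, by the usual formulas \cite[Ch.~I]{Chi}. With $\sin\theta=\tanh(u/2)$, it is therefore the tridiagonal matrix $J_\theta$, indexed from $0$, with
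\begin{equation}\label{jacobi}
(J_\theta)_{mm}=i(m+1)\sin\theta,\qquad (J_\theta)_{m-1,m}=(J_\theta)_{m,m-1}=a_m\cos\theta,
\end{equation}
where $a_m=\frac12\sqrt{m(m+1)}$.

For $u=0$ the orthogonal polynomials are Meixner--Pollaczek polynomials. Let $t_m$ be the largest zero of the one of degree $m$, that is, the norm of the leading $m\times m$ section of $J_0$. Gauss quadrature with $m$ nodes gives
\begin{equation}\label{gauss}
\int_\R t^2|p|^2w\,dt\le t_m^2\int_\R|p|^2w\,dt,\qquad \deg p\le m-2 .
\end{equation}

We call $u>0$ an \emph{$m$-critical point} if some complex polynomial $p\ne0$ of degree less than $m$ satisfies
\begin{equation}\label{crit}
\int_\R t^jp(t)e^{iut}g(t)w(t)\,dt=0,\qquad j=0,1,\dots,m .
\end{equation}
This is one equation more than $\tau_m(u)=0$ provides. Our proofs depend on that extra equation.

\begin{proposition}\label{reduce}
Suppose that for all the parameters $(s\beta,sa)$, $0<s\le1$, we have $H_k\succ0$ and there is no $m$-critical point with $m\le k$. Then $\psi$ is strictly $\TP_k$.
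\end{proposition}
\begin{proof}
For $x>a+\beta$ we have $\psi(x)=\sum_{j\ge1}(-1)^{j-1}j\,g(ij)e^{-jx}$, and $g(ij)\ge1$. By the Cauchy--Binet formula,
\[
\lim_{x\to\infty}e^{m(m+1)x/2}\tau_m(x)=\prod_{j=1}^mj\,g(ij)\prod_{1\le j<l\le m}(l-j)^2>0,
\]
uniformly for bounded parameters. Hence the real zeros of $\tau_1,\dots,\tau_k$ stay in a fixed compact set for $0\le s\le1$. There are none for $s=0$.

If a zero ever occurs, take the least such $s$ and then the least $m$ for which $\tau_m$ has a zero $u$. Since $\tau_m(0)>0$, we may assume $u>0$. By continuity $\tau_m\ge0$, so $\tau_m'(u)=0$, while $\tau_{m-1}(u)>0$.

Let $I_j$ be the integral in \eqref{crit}, and choose the monic $p$ of degree $m-1$ with $I_0=\dots=I_{m-2}=0$. Differentiating $\tau_m$ row by row leaves only the term from the last row. Replacing the last column by the column $(I_j)$, we obtain
\[
\tau_m(u)=\tau_{m-1}(u)I_{m-1},\qquad \tau_m'(u)=i\,\tau_{m-1}(u)I_m .
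\]
Thus $u$ is $m$-critical, a contradiction. Karlin's criterion now applies.
\end{proof}

\section{Main Results}
In this section $q=1$ and $c=\cosh\beta$. Then
\begin{equation}\label{psi}
\psi(x)=\frac1{4\beta}\Big(\tanh\frac{x+\beta}2-\tanh\frac{x-\beta}2\Big)=\frac{\sinh\beta}{2\beta}\,\phi_c(x),\qquad
\phi_c(x)=\frac1{\cosh x+c}.
\end{equation}
We use the homogeneous Izergin--Korepin formula
\begin{equation}\label{IK}
\det H_k[\phi_c]=\frac{\big(\prod_{j<k}j!\big)^2}{2^{k(k-1)/2}(1+c)^{k(k+1)/2}}\;A_k(2-2c).
\end{equation}
For $-1<c\le1$ this is \cite[Remark 5]{Sim1} in exponential coordinates. Both sides are rational in $c$, so it holds for $c>1$ too.

We exclude critical points in two steps. The first is a comparison of areas.

\begin{proposition}\label{far}
There is no $m$-critical point $u\ge\beta$, for any $m$ and any $\beta>0$.
\end{proposition}
\begin{proof}
Let $p$ satisfy \eqref{crit} and put $D=d/dx$. Then $p(-iD)\psi$ has a zero of order at least $m+1$ at $u$. We have $p(-iD)\tanh\frac x2=P(\tanh\frac x2)$, where $P$ is a polynomial of degree $\deg p+1\in[1,m]$. Put
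\[
\xi=\tanh\frac{x-\beta}2,\qquad \xi_0=\tanh\frac{u-\beta}2\in[0,1),\qquad h(\xi)=\frac{\xi+\tanh\beta}{1+\xi\tanh\beta}.
\]
By \eqref{psi}, $P\circ h-P=O((\xi-\xi_0)^{m+1})$.

Let $\Omega$ be the disc with centre $\xi_0$ and radius $1-\xi_0$. Its real diameter $[2\xi_0-1,1]$ lies in $[-1,1]$, and $\xi\le h(\xi)\le1$ there. Hence $h$ maps $\Omega$ conformally into itself. The powers of $\xi-\xi_0$ are orthogonal for area measure on $\Omega$, so
\[
\iint_\Omega|P'|^2+\iint_\Omega|(P\circ h-P)'|^2=\iint_\Omega|(P\circ h)'|^2=\iint_{h(\Omega)}|P'|^2\le\iint_\Omega|P'|^2 .
\]
It follows that $P\circ h=P$. This is impossible, because $P\circ h$ has a pole at $-\coth\beta$.
\end{proof}

The second step rests on an elementary inequality.

\begin{proposition}\label{trig}
Let $0<\alpha<\pi$ and $F(\xi)=\cos\alpha\xi-\xi\cot\alpha\,\sin\alpha\xi$. For all real $\xi$,
\begin{equation}\label{ineq}
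F(\xi)\sinc(\pi\xi)\ge\frac{1+2\cos^2\alpha}{72}\,(1-\xi^2)^2(4-\xi^2).
\end{equation}
\end{proposition}
\begin{proof}
If $F(\xi)=0$, then $\xi^2$ is an eigenvalue of the self-adjoint problem
\[
-y''=\xi^2y,\qquad y'(0)=0,\qquad y(\alpha)+\cot\alpha\,y'(\alpha)=0.
\]
So, as an entire function of $\xi^2$ of order $\frac12$, $F$ has only real zeros.

The positive zeros of $F$ are simple. The first is $1$, the second exceeds $2$, and the third exceeds $3$. This is clear for $\alpha=\pi/2$. Otherwise they solve $\xi\tan\alpha\xi=\tan\alpha$, whose left side has positive derivative between its poles. For $\alpha<\pi/2$, the $j$th zero satisfies $\alpha\xi>(j-1)\pi$, whence $\xi>2(j-1)$. For $\alpha=\pi-\delta>\pi/2$ and $j\ge2$, it satisfies
\[
\alpha\xi=j\pi-\arctan(\xi^{-1}\tan\delta)>j\pi-\delta>j\alpha .
\]

Now consider the even entire function
\[
Q(\xi)=\frac{F(\xi)\sinc(\pi\xi)}{(1-\xi^2)^2(4-\xi^2)},\qquad Q(0)=\frac14,\quad Q(2)=\frac{1+2\cos^2\alpha}{72}.
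\]
We must show that $Q\ge Q(2)$ on $[0,2]$ and $Q\le Q(2)$ on $[2,\infty)$. The first positive zero $\xi_1$ of $Q$ lies in $(2,3]$, and $Q\le0$ on $[\xi_1,3]$. By Hadamard's factorization, $\ln Q$ is a concave function of $\xi^2$ for $0\le\xi<\xi_1$. Since $Q(0)>Q(2)$, this proves both inequalities for $\xi\le3$.

Next, $-F(\xi)\sin\pi\xi\le1+\xi^2$ for $\xi>0$. For $\alpha\le\pi/2$ this follows from $\alpha\cot\alpha\le1$. For $\alpha=\pi-\delta>\pi/2$ it follows from $\delta\cot\delta\le1$ and
\[
-\sin\alpha\xi\,\sin\pi\xi\le\sin^2(\delta\xi/2)\le\delta\xi/2 .
\]
Hence, for $\xi\ge3$,
\[
Q(\xi)\le\frac{1+\xi^2}{\pi\xi(\xi^2-1)^2(\xi^2-4)}\le\frac1{96\pi}<Q(2).\qedhere
\]
\end{proof}

\begin{proposition}\label{near}
If $\beta t_{m+3}\le2\pi$, there is no $m$-critical point in $(0,\beta)$.
\end{proposition}
\begin{proof}
Let $p$ satisfy \eqref{crit} with $0<u<\beta$. We may replace $t^j$ in \eqref{crit} by $\overline{p(t)}$ and by $t\overline{p(t)}$. Taking real and imaginary parts respectively, we find
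\[
\int_\R|p|^2\cos(ut)\,gw\,dt=\int_\R|p|^2\,t\sin(ut)\,gw\,dt=0 .
\]
With $\xi=\beta t/\pi$ and $\alpha=\pi u/\beta$, this gives $\int|p|^2F(\xi)\sinc(\pi\xi)\,w\,dt=0$. The two sides of \eqref{ineq} are distinct entire functions, so the inequality is strict almost everywhere. Thus
\[
\int_\R\big|(1-\xi^2)p\big|^2\,(4\pi^2-\beta^2t^2)\,w\,dt<0 .
\]
The polynomial $(1-\xi^2)p$ has degree at most $m+1$, so \eqref{gauss} forces $\beta t_{m+3}>2\pi$.
\end{proof}

It remains to check that this range contains the expected threshold.

\begin{proposition}\label{range}
For $k\ge3$ the polynomial $A_k$ has a real zero. Let $z_k<0$ be the largest one, and define $\beta_k>0$ by $2-2\cosh\beta_k=z_k$. Then $H_k\succ0$ for $0\le\beta<\beta_k$. Moreover, $\beta_kt_{k+3}<2\pi$ for $k\ge4$.
\end{proposition}
\begin{proof}
The matrix $H_k$ is positive definite at $\beta=0$ and remains so until its determinant vanishes. This does happen, since its section $H_3$ is singular at $c=4$ by \eqref{small} and \eqref{IK}. As $A_k>0$ on $[0,\infty)$, the first two assertions follow from \eqref{IK}. For the last one, we show that for $k\ge4$
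\begin{equation}\label{two}
t_{k+3}<\frac{4k+3}4,\qquad \beta_k<\frac{8\pi}{4k+3}.
\end{equation}

Let $K_m$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $1,3,\dots,2m-1$. Since $4a_j<2j+1$, we have $4t_m\le\|K_m\|$. The off-diagonal entries of $K_{m+1}-(0\oplus K_m)$ are $1,2,\dots,2$, so $\|K_{m+1}\|\le\|K_m\|+4$. The successive pivots of $19I-K_7$ are at least
\[
19,\quad 18.9,\quad 18.5,\quad 17.6,\quad 16.2,\quad 14,\quad 10.3,\quad 2.5 .
\]
Hence $\|K_7\|<19$, and the first inequality in \eqref{two} follows.

By \eqref{small}, $\cosh\beta_4=2$, so $\beta_4<1.32<8\pi/19$. Also $A_5(-1.1)<0$, so $\beta_5<\sqrt{1.1}<8\pi/23$. For $k\ge6$, put $N=2k-1$, $y=8/(2N+5)$ and $\beta=\pi y$. Expanding $1/\sinh\pi t$ in exponentials gives
\[
\int_\R t^{2k-2}gw\,dt=\frac{2(N-1)!}{\beta\,\pi^N}\,\im\sum_{j=1,3,5,\dots}(j-iy)^{-N}.
\]
The quantity $Ny(1-y^2/3)$ increases with $N$ and exceeds $3.163$ at $N=11$. Therefore $\pi+0.02<N\arctan y<4$. After multiplication by $|1-iy|^N$, the first term has imaginary part less than $-0.01$. The other terms have total modulus at most $\sum_{j\ge3}(1.05/j)^{11}<10^{-4}$. The integral is thus negative. So $H_k$ is not positive semidefinite at $\beta=8\pi/(4k+3)$, which proves \eqref{two}.
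\end{proof}

We can now answer the question for $q=1$.

\begin{theorem}\label{main}
Let $q=1$, $\beta>0$, $k\ge3$ and $n\in\mathbb N$. The following are equivalent:
\begin{itemize}
\item[(i)] $S(\B_nf)\le S(f)$ for all $f\in C_B(\R)$ with $S(f)<k$;
\item[(ii)] $\Psi$ is $\TP_k$;
\item[(iii)] $\beta\le\beta_k$, that is, $2-2\cosh\beta\ge z_k$.
\end{itemize}
If $\beta<\beta_k$, then $\Psi$ is strictly $\TP_k$. For every $\beta$ it is strictly $\TP_2$.
\end{theorem}
\begin{proof}
Proposition \ref{vd} gives (i)$\Leftrightarrow$(ii). With $v=\cosh x$, identity \eqref{toda} shows that $\tau_2$ and $\tau_3$ are positive multiples of
\[
\frac{1+cv}{(v+c)^4}\qquad\text{and}\qquad\frac{4(1+cv)^3-c(v+c)^3}{(v+c)^9}.
\]
Since $1+cv\ge v+c$, the kernel is always strictly $\TP_2$, and it is strictly $\TP_3$ for $c<4=\cosh\beta_3$.

Let $k\ge4$ and $\beta<\beta_k$. By Proposition \ref{range}, $H_k\succ0$ and $\beta t_{m+3}<2\pi$ for all $m\le k$. By Propositions \ref{far} and \ref{near}, there is no $m$-critical point with $m\le k$. The same holds for every smaller $\beta$, so $\psi$ is strictly $\TP_k$ by Proposition \ref{reduce}. Letting $\beta\uparrow\beta_k$, we obtain (iii)$\Rightarrow$(ii) for all $k\ge3$.

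Finally, suppose that $\phi_c$ is $\TP_k$ for some $c>c_k=\cosh\beta_k$. For $1\le c'<c$, the series $\phi_{c'}=\sum_{j\ge0}(c-c')^j\phi_c^{\,j+1}$ converges uniformly in a complex neighbourhood of $0$. Hence
\[
H_k[\phi_{c'}]=\sum_{j\ge0}(c-c')^jH_k[\phi_c^{\,j+1}],
\]
and every term is positive semidefinite by \eqref{nec}. A nonzero null vector of the singular matrix $H_k[\phi_{c_k}]$ is therefore a null vector of every $H_k[\phi_c^{\,j+1}]$, and so of $H_k[\phi_1]$. But $H_k[\phi_1]\succ0$. This proves (ii)$\Rightarrow$(iii).
\end{proof}

Our next result locates the thresholds. Let $-\iota=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

\begin{theorem}\label{asym}
We have $\beta_3>\beta_4>\cdots$, $\beta_k>\pi/k$, and
\[
\frac{\pi}{\beta_k}=k-\iota\Big(\frac k2\Big)^{1/3}+o(k^{1/3}),\qquad k\to\infty .
\]
In particular $z_k\sim-\pi^2/k^2$. For $q=1$ and $k\ge3$, we have $\ord\Psi=k$ exactly when $\beta_{k+1}<\beta\le\beta_k$, and
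\[
\ord\Psi=\frac\pi\beta+\iota\Big(\frac{\pi}{2\beta}\Big)^{1/3}+o(\beta^{-1/3}),\qquad\beta\to0 .
\]
\end{theorem}
\begin{proof}
By \eqref{small}, $\beta_4<\beta_3$. Let $k\ge4$ and $\beta=\beta_k$, and choose $p\ne0$ of degree less than $k$ with $\int|p|^2gw\,dt=0$. As $\alpha\to0$, we have $F(\xi)\to1-\xi^2$. So \eqref{ineq}, \eqref{gauss} and $\beta_kt_{k+3}<2\pi$ give
\[
\int_\R|p|^2(\pi^2-\beta^2t^2)gw\,dt>0 .
\]
Hence $\int|tp|^2gw\,dt<0$, and $\beta_{k+1}<\beta_k$.

The function $\sinc(\pi\xi)/(1-\xi^2)=\prod_{j\ge2}(1-\xi^2/j^2)$ decreases on $[0,2]$, equals $\frac12$ at $1$, and is less than $\frac12$ beyond $2$. Thus $\sinc(\pi\xi)\ge\frac12(1-\xi^2)$, strictly almost everywhere. By \eqref{gauss}, $H_k\succ0$ whenever $\beta t_{k+1}\le\pi$. The row sums in \eqref{jacobi} give $t_{k+1}<k$, so
\begin{equation}\label{low}
\pi/\beta_k<t_{k+1}<k .
\end{equation}

For the opposite bound, note that $t_k\ge a_{k-1}>(k-1)/2$. Since $a_j-a_{j-1}\le2^{-1/2}$, the comparison used for $K_m$ gives $t_{k+1}-t_k\le\sqrt2$. Let $\pi_j$ be the orthonormal polynomials for $w$, and let $p$ be the unit-norm multiple of $\pi_k/(t-t_k)$. Then $tp=t_kp+\rho\pi_k$ with $\rho$ real. Compressed to the span of $p$ and $\pi_k$, multiplication by $t$ has matrix $\left(\begin{smallmatrix}t_k&\rho\\ \rho&0\end{smallmatrix}\right)$, whose eigenvalues are at most $t_{k+1}$. Therefore
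\[
\rho^2\le t_{k+1}(t_{k+1}-t_k)\le\sqrt2\,k .
\]
Since $|\sinc''|\le\frac13$, we have $\sinc x\le-(x-\pi)/\pi+(x-\pi)^2/6$ on $\R$. For $\beta=(\pi+\delta)/t_k$, this yields
\[
\int_\R p^2gw\,dt\le-\frac\delta\pi+\frac{\delta^2+\beta^2\rho^2}6 .
\]
The right side is negative if $\delta=C/k$ with $C$ a large constant and $k$ large. Together with \eqref{low}, this shows that $\pi/\beta_k=t_k+O(1)$.

By the theorem of M\'at\'e, Nevai and Totik \cite{MNT}, orthogonal polynomials whose Jacobi matrix has zero diagonal and $a_m=\frac m2(1+o(m^{-2/3}))$ have largest zero $t_k=k-\iota(k/2)^{1/3}+o(k^{1/3})$. This gives the expansion of $\pi/\beta_k$. The remaining assertions follow from it and Theorem \ref{main}.
\end{proof}

\begin{remark}
In the notation of \cite{Sim1}, Theorem \ref{main} says that for $c>1$ and $k\ge3$ the kernel $1/(x^2+2cxy+y^2)$ is $\TP_k$ on $(0,\infty)^2$ if and only if $c\le1-z_k/2$.
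\end{remark}

\begin{remark}
If $q=1$ and $\beta\le\beta_k$, then property {\rm(i)} passes to all the iterated operators $\B_{n_r}\cdots\B_{n_1}$ considered in \cite{AY}.
\end{remark}

\section{Deformed Version of $\B_n$}
If $q=e^{\pm\beta}$, then $g(t)=\sinc(2\beta t)$. So Theorem \ref{main} shows that $\Psi$ is $\TP_k$, $k\ge3$, exactly when $2\beta\le\beta_k$. For other $q\ne1$ the proof of Proposition \ref{far} does not apply. We replace it by a standard localization argument for slowly varying Toeplitz matrices, which works for small $\beta$.

Fix $R>0$. Let $M=(M_{jl})_{j,l\ge0}$ depend on $\beta$ and on $\theta\in[0,\pi/2]$. Let $\sigma(r,\varphi,\theta)$ be continuous for $0\le r\le R$ and $2\pi$-periodic in $\varphi$. We say that $M$ has the \emph{symbol} $\sigma$ if, for $j,l\le R/\beta$,
\[
|M_{jl}|\le C2^{-|j-l|},\qquad M_{jl}-\frac1{2\pi}\int_0^{2\pi}\sigma(\beta j,\varphi,\theta)e^{i(j-l)\varphi}d\varphi\to0\quad(\beta\to0).
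\]
The convergence is required for each fixed $j-l$, uniformly in $j$ and $\theta$.

\begin{proposition}\label{symbol}
Let $M$ be Hermitian with symbol $\sigma$, and consider its leading section of order $\lfloor R/\beta\rfloor$ for sufficiently small $\beta$.
\begin{itemize}
\item[(i)] If $\sigma>0$ everywhere, the section is positive definite for all $\theta$.
\item[(ii)] If $\sigma(r,\varphi,\theta)<0$ at a point with $r<R$, the section is not positive semidefinite for that $\theta$.
\end{itemize}
\end{proposition}
\begin{proof}
For fixed $L$, a diagonal block of order at most $L$ starting at $j$ differs by $o(1)$ from the Toeplitz matrix of $\sigma(\beta j,\cdot,\theta)$. In case (ii), take $j=\lfloor r/\beta\rfloor$. For large $L$ the limiting Toeplitz matrix has a negative eigenvalue.

In case (i), let $v_I$ be the restriction of a vector $v$ to an interval $I$ of $L$ consecutive integers. Summing over all such $I$, we have
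\[
\frac1L\sum_Iv_I^*Mv_I=\sum_{j,l}\Big(1-\frac{|j-l|}L\Big)_+\overline{v_j}M_{jl}v_l=v^*Mv+O(L^{-1})\|v\|^2 .
\]
The left side is at least $(\min\sigma-o(1))\|v\|^2$. Choose $L$ large and then $\beta$ small.
\end{proof}

\begin{theorem}\label{deformed}
Fix $\kappa\ge0$ with $\kappa\ne\frac12$, and let $|\ln q|=\kappa\beta$. There is $\beta_*(\kappa)>0$ such that, for $0<\beta<\beta_*(\kappa)$ and every $k$,
\[
\Psi\text{ is }\TP_k\quad\Longleftrightarrow\quad\big[(-1)^l\Psi^{(j+l)}(0)\big]_{j,l=0}^{k-1}\succeq0 .
\]
Moreover,
\[
\ord\Psi\sim\frac{\pi}{\max(\beta,\,2|\ln q|)},\qquad\beta\to0 .
\]
\end{theorem}
\begin{proof}
We have $g(t)=\gamma(\beta t)$ with $\gamma(\zeta)=\cos(\kappa\zeta)\sinc\zeta$. The first positive zero of $\gamma$ is $T=\pi/\max(1,2\kappa)$, and it is simple because $\kappa\ne\frac12$.

\emph{Step 1.} Since $\gamma$ is a real entire function of $\zeta^2$, the quotient $E(\zeta)=-\im\gamma(\zeta)/\im\zeta^2$ extends continuously to $\mathbb C$. We claim that $E>0$ for $|\zeta|\le T$.

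Write $\gamma=\prod(1-\rho s)$ with $s=\zeta^2/T^2$. The numbers $\rho$ coming from the sine are at most $j^{-2}$, $j=1,2,3,\dots$. Those coming from the cosine are at most $j^{-2}$, $j=1,3,5,\dots$. For $s\in[-1,1]$ the claim says that $d\gamma/ds<0$, which holds since the first zero is simple.

Let $s=|s|e^{i\chi}$ with $0<|s|\le1$ and $0<\chi<\pi$. Each $-\arg(1-\rho s)$ is positive and at most $(\pi-\chi)/2$. If $\rho<1$, it is also less than $\chi\rho/(1-\rho)$. Using the first bound for $j=1$ and the second for $j>1$, we find that the sum of these angles is less than
\[
\pi-\chi+\chi\Big(\sum_{j\ge2}\frac1{j^2-1}+\sum_{j=3,5,\dots}\frac1{j^2-1}\Big)=\pi-\chi+\chi\Big(\frac34+\frac14\Big)=\pi .
\]
So $\im\gamma<0$, and the claim follows. Fix $R>T$ such that $E>0$ for $|\zeta|\le R$. In particular, $\gamma'<0$ on $(0,R]$.

\emph{Step 2.} By \eqref{jacobi}, the matrix $\beta J_\theta$ has the symbol
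\[
\zeta=r(\cos\theta\cos\varphi+i\sin\theta),\qquad|\zeta|\le R .
\]
A product of $d$ factors chosen among $\beta J_\theta$, $\beta\,\partial_\theta J_\theta$ and $\beta J_0$ has bandwidth $d$. For fixed $d$, its symbol is the product of the symbols. Its absolute row sums, in rows of index at most $R/\beta$, are at most $\prod_{j=1}^d2(R+\beta j)$. The $d$th Taylor coefficient of $\gamma$ has modulus at most $(1+\kappa)^d/d!$.

For small $\beta$, the $d$th term of the series $M_\theta=\gamma(\beta J_\theta)$ therefore has row sums $O(4^{-d})$ in these rows, uniformly in $\beta$ and $\theta$. It follows that $M_\theta$ has the symbol $\gamma(\zeta)$. In the same way, $\beta J_0\,\partial_\theta M_\theta$ has the symbol $r\cos\varphi\,\partial_\theta\gamma(\zeta)$.

For $\Lambda>0$, let $N_\theta$ be the Hermitian part of
\[
M_\theta+\frac{i\Lambda\beta}{\sin\theta}\,J_0M_\theta .
\]
The matrix $J_0M_0$ is real and symmetric. So we may replace $M_\theta$ in the second term by $M_\theta-M_0=\int_0^\theta\partial_\vartheta M_\vartheta\,d\vartheta$ without changing $N_\theta$. Thus $N_\theta$ extends to $\theta=0$, and it has, uniformly on $[0,\pi/2]$, the symbol
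\[
\re\gamma(\zeta)-\Lambda r\cos\varphi\,\frac{\im\gamma(\zeta)}{\sin\theta}
=\re\gamma(\zeta)+2\Lambda r^3\cos\theta\cos^2\varphi\;E(\zeta).
\]
The last term is nonnegative. It vanishes only when $\re\zeta=0$, and there $\gamma(\zeta)\ge1$. By compactness, the symbol is positive for a large fixed $\Lambda$. By Proposition \ref{symbol}, the leading sections of $N_\theta$ of order at most $R/\beta$ are positive definite for small $\beta$.

Suppose now that $u$ is $m$-critical with $m\le R/\beta$, and let $\sin\theta=\tanh(u/2)$. Let $\pi_j$ be the formal orthonormal polynomials for $e^{iut}w$. Termwise integration gives $\int\pi_j\pi_le^{iut}gw\,dt=(M_\theta)_{jl}$. For $p=\sum_{j<m}v_j\pi_j$, condition \eqref{crit} says that $(M_\theta v)_j=0$ for $j\le m$. Both $v$ and $J_0v$ are supported on $j\le m$, so
\[
v^*M_\theta v=v^*J_0M_\theta v=0 .
\]
Hence $v^*N_\theta v=0$, a contradiction. For small $\beta$ there is thus no $m$-critical point with $m\le R/\beta$.

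\emph{Step 3.} In the orthonormal basis for $w$, the form $H_k$ is the leading section of $\gamma(\beta J_0)$, whose symbol is $\gamma(r\cos\varphi)$. Let $\varepsilon>0$ be small. Applying Proposition \ref{symbol} with $T\pm\varepsilon$ in place of $R$, we get for small $\beta$
\begin{equation}\label{cut}
H_k\succ0\ \text{ if }k\beta\le T-\varepsilon,\qquad H_k\not\succeq0\ \text{ if }k\beta\ge T+\varepsilon .
\end{equation}

For a large fixed $\lambda$, we have $\gamma(\zeta)-\lambda\zeta\gamma'(\zeta)>0$ on $[-R,R]$. By the same proposition, $H_k-\lambda\beta\,\partial_\beta H_k\succ0$ whenever $\beta$ is small and $k\beta\le R$. In this range, $\beta^{-1/\lambda}H_k$ is therefore strictly decreasing in $\beta$ as a Hermitian form.

Let $\beta$ be small and $H_k\succeq0$. By \eqref{cut}, $k\beta\le R$. Consequently $H_k\succ0$ at all the parameters $(\beta',\kappa\beta')$ with $0<\beta'<\beta$. By Step 2 and Proposition \ref{reduce}, the kernel is $\TP_k$ at these parameters, and by continuity also at $\beta$. The converse is \eqref{nec}. The matrix in the theorem is congruent to $H_k$, so the equivalence is proved. The asymptotic formula now follows from \eqref{cut}.
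\end{proof}

\begin{remark}
For $\kappa=\frac12$, the zero of $\gamma$ at $\pi$ is double, and $\gamma$ first changes sign at $2\pi$. The proof with $R<\pi$, together with \eqref{nec} and Proposition \ref{symbol}{\rm(ii)}, gives only
\[
\pi\le\liminf_{\beta\to0}\beta\ord\Psi\le\limsup_{\beta\to0}\beta\ord\Psi\le2\pi .
\]
We have not determined the limit in this case, nor the exact order for arbitrary $(q,\beta)$.
\end{remark}

\end{document}
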